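# Estimating a Density without Spurious Maxima in its Derivatives

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A density estimate on the real line is called faithful to order $m$ if, whatever the true density, there is probability at least $1-\alpha$ that neither the estimate nor any of its first $m$ derivatives has more maxima than its population counterpart. For every $m\ge3$ and $0<\alpha<\frac12$, the best rate of convergence of a faithful estimate, over densities with a fixed compact support and sufficiently many bounded derivatives, is shown to be $n^{-2/(2m+1)}$, to within a logarithmic factor. The rate is the same in every $L_p$ norm and is not improved by further smoothness.

*Keywords*: DENSITY ESTIMATE; MODE; BUMP HUNTING; TOTAL POSITIVITY; MINIMAX RATE; BIRKHOFF INTERPOLATION

## 1. INTRODUCTION

Silverman (1981) showed that increasing the window width of a normal kernel estimate cannot increase the number of maxima in any of its derivatives. For the same reason, smoothing the population creates no feature of any order. An estimate built from a sample carries no such guarantee relative to the population, and it is natural to ask how accurate an estimate can be if the guarantee is required.

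Much is known about one kind of feature at a time. Lower confidence bounds for the number of modes are given by Donoho (1988), Dümbgen and Walther (2008) and Li *et al.* (2020). The taut string minimizes the number of modes in a neighbourhood of the data; see Davies and Kovac (2004) and Bauer *et al.* (2017). In regression, Mammen (1991) restricts the sign changes of one derivative, and Davies *et al.* (2009) obtain rates for curves with the fewest extremes, or the fewest inflexions, in a confidence region.

The difficulty with several derivatives is that the curve which is simplest in one need not be simplest in another. We find the cost of reconciling them, for every finite order $m\ge3$ and for sufficiently smooth densities. The theorem and the estimate are given in Section 2, together with the lower bound, which applies to all methods, linear or not. Section 3 contains two lemmas on sign changes, and the upper bound is proved in Section 4. The result is illustrated, and its limits stated, in Section 5.

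## 2. FAITHFUL ESTIMATES

Write $S(v)$ for the number of sign changes of a function $v$, and $\phi_h$ for the $N(0,h^2)$ density. By Schoenberg (1950), $S(v*\phi_h)\le S(v)$ for bounded continuous $v$. For any density $g$ we may therefore define

$$N_j(g)=\lim_{h\downarrow0}S\{(g*\phi_h)^{(j)}\}.$$

This equals $S(g^{(j)})$ if $g$ has $j$ bounded continuous derivatives. By Rolle's theorem $N_j(g)\ge j$, with equality for a normal density. When $N_j(g)$ is finite, the signs of $(g*\phi_h)^{(j)}$ begin with $+$ and end with $(-1)^j$. Comparing values of $N_j$ is thus the same as comparing numbers of maxima in the $(j-1)$th derivative.

Let $\hat f$ be a probability density constructed from $n$ independent observations. Call $\hat f$ *faithful to order $m$* if

$$\mathrm{pr}_f\{N_j(\hat f)\le N_j(f)\ \text{for } j=1,\dots,m+1\}\ge1-\alpha \tag{1}$$

for every density $f$ on the real line. Accuracy will be measured over the class $\mathcal F(\beta,L)$ of densities in $C^\beta(\mathbb R)$ that vanish outside $[0,1]$ and satisfy $|f^{(j)}|\le L$ for $0\le j\le\beta$.

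*Theorem.* Let $m\ge3$ and $0<\alpha<\frac12$. There is a number $\beta_0$, depending only on $m$, with the following property. If $\beta\ge\beta_0$ is an integer and $L$ is sufficiently large, depending on $m$ and $\beta$, there are positive constants $c,C$ such that, for all large $n$ and all $1\le p\le\infty$,

$$c\,n^{-2/(2m+1)}\ \le\ \inf_{\hat f}\ \sup_{f\in\mathcal F(\beta,L)}E_f\min(1,\|\hat f-f\|_p)\ \le\ C\Big(\frac{\log n}{n}\Big)^{2/(2m+1)}. \tag{2}$$

The infimum is over estimates faithful to order $m$. The upper bound is attained by an estimate that does not depend on $\beta$, $L$ or $p$.

We first describe this estimate. Throughout, $M=m+1$, and $c,C$ denote positive constants whose values may change. Put

$$\nu=2\{n^{-1}\log(32n^3/\alpha)\}^{1/2},$$

and let $F$ and $F_n$ be the true and empirical distributions. Intervals pick out at most $4n^2$ subsets of $2n$ points. By the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron *et al.*, 2005, Theorem 5.1), each of the bounds $F-F_n\le\nu\sqrt F$ and $F_n-F\le\nu\sqrt{F_n}$ therefore holds on all intervals with probability at least $1-\alpha/(2n)$. Hence the event

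$$\Omega:\quad |\sqrt{F_n(I)}-\sqrt{F(I)}|\le\nu\ \text{ for all intervals } I$$

has probability at least $1-\alpha/n$.

Give the densities of the form $g*\phi_h$ the norm $\|\cdot\|_1+\|\cdot\|_\infty$. For each value of the vector $(N_1,\dots,N_M)$, choose a countable dense subset of the densities of this form having that value. Let $\mathcal D$ be the union of these subsets, listed in a fixed order; its only purpose is to ensure measurability. Let $\mathcal G$ consist of the members of $\mathcal D$ whose distributions $G$ satisfy $|\sqrt{G(I)}-\sqrt{F_n(I)}|\le2\nu$ for all $I$. Following the idea of Donoho (1988), put

$$e_j=\inf\{N_j(g):g\in\mathcal G\}.$$

Among members of $\mathcal D$ with $N_j\le e_j$ for all $j\le M$, take $\hat f$ to be the first whose distance from the histogram of bin width $\nu^{2/3}$ is within $n^{-1}$ of the least possible. There are such members because $e_j\ge j$.

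On $\Omega$, the set $\mathcal G$ contains a member with the same counts as $f*\phi_h$, for small $h$. Thus $e_j\le N_j(f)$ for all $j\le M$, and (1) holds for every $n$. The accuracy of $\hat f$ is less obvious, since different members of $\mathcal G$ may attain the different $e_j$.

The rest of this section proves the lower bound in (2). By a change of scale we may use densities supported on $[-3,3]$. Put $a=m-2\ge1$ and

$$\xi(x)=\tfrac12\,\mathrm{sgn}(x)(|x|-1)_+^{\beta+4}.$$

Take an $a$-fold integral of $x^2+\xi(x)$ that is positive on $[-3,3]$. Multiply it by a non-negative piecewise polynomial in $C^{a+\beta+3}$, equal to 1 on $[-2,2]$ and to 0 outside $[-3,3]$, and normalize. The resulting density $\zeta$ has $N_a(\zeta)$ and $N_{a+3}(\zeta)$ finite. On $[-2,2]$ we have $\zeta^{(a)}=c_0(x^2+\xi)\ge\frac12c_0x^2$ for some $c_0>0$. Also $\zeta^{(a+3)}$ is zero for $|x|\le1$ and positive for $1<|x|\le2$.

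Choose an infinitely differentiable $\psi$, supported on $[-2,2]$, with $\int\psi=0$ and $\psi^{(a)}=c_0$ for $|x|\le\frac32$. For small $h$ put $\delta=c_1h^2$ and

$$f=\zeta-\delta\psi,\qquad g(x)=f(x)+\delta h^a\psi(x/h). \tag{3}$$

Both are densities, and the first $\beta$ derivatives of $f$ are bounded uniformly in $h$. Since $\zeta^{(a+3)}$ is bounded away from zero on the support of $\psi^{(a+3)}$, we have $N_{a+3}(f)=N_{a+3}(\zeta)$. Further, $g^{(a)}=c_0x^2$ for $|x|\le h$, and $g^{(a)}>0$ for $h\le|x|\le2$ if $c_1$ is small. Hence $N_a(g)=N_a(\zeta)$.

Now $\int(f-g)^2/f\le Ch^{2a+5}=Ch^{2m+1}$. Take $h$ to be a sufficiently small multiple of $n^{-1/(2m+1)}$, so that the distributions of the two samples are within $\frac12-\alpha$ in total variation. Applying (1) to both $f$ and $g$ shows that any faithful estimate satisfies

$$N_a(\hat f)\le N_a(\zeta),\qquad N_{a+3}(\hat f)\le N_{a+3}(\zeta) \tag{4}$$

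with probability at least $\frac12-\alpha$ under $f$. These inequalities also hold for $q=\hat f*\phi_s$. Since $\|q-f\|_p\le\|\hat f-f\|_p+o(1)$ as $s\to0$, it suffices to show that $\Delta=\int_{-3}^3|q-f|$ is at least $c\delta$. We may suppose that $\Delta\le\delta$.

Let $j=a$ or $a+3$. Fix disjoint intervals outside $[-1,1]$ on which $\zeta^{(j)}$ has strict signs displaying all its sign changes. Include one interval in each of $(-2,-1)$ and $(1,2)$, where the sign is positive. Integration by parts against non-negative test functions shows that, for small $\delta$, $q^{(j)}$ takes the same sign as $\zeta^{(j)}$ somewhere in each interval. A negative value in $[-1,1]$ would then give two further sign changes, contrary to (4). Thus $q^{(a)}$ and $q^{(a+3)}$ are non-negative on $[-1,1]$.

It follows that $y=q-f$ has $y^{(a)}(0)\ge c_0\delta$, and that $y^{(a+2)}$ is non-decreasing on $[-1,1]$. On $[-\frac12,\frac12]$, therefore, $y^{(a+2)}$ lies between its averages against fixed test functions in $(-1,-\frac12)$ and $(\frac12,1)$. Both averages are $O(\Delta)$, by integration by parts. Interpolating between $y$ and $y^{(a+2)}$ gives $y^{(a)}(0)\le C\Delta$. Hence $\Delta\ge c\delta$, as required.

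## 3. REMOVING SIGN CHANGES

In this section $\|\cdot\|$ is the supremum norm on $[0,1]$, and $S_r(v)$ is the number of sign changes of $v$ when values with $|v|\le r$ are ignored. Two standard tools are needed. The first is that, if $|v^{(i)}|\ge A>0$ on an interval, then within that interval

$$\mathrm{meas}\{|v|\le t\}\le C(t/A)^{1/i}. \tag{5}$$

To see this, take a divided difference at $i+1$ well separated points of the set.

The second is the spline smoothing of Schoenberg (1946), which serves as a local substitute for the normal kernel. Let $B_i$ be the $i$-fold convolution of the uniform density on $[-\frac12,\frac12]$. Given $\sigma>0$, let $D_0v(x)$ be the average of $v$ over $x\pm\frac12\sigma$. Let $D_jv$ be $\sigma^{-j}$ times the $j$th central difference of $D_0v$, with step $\sigma$. For smooth $v$,

$$D_jv(x)=\int v^{(j)}(x+\sigma y)B_{j+1}(y)\,dy.$$

On a lattice $x_i=x_0+i\sigma$, define $Uv$ by the case $j=0$ of

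$$(Uv)^{(j)}(x)=\sum_iD_jv(x_i+\tfrac12j\sigma)\,B_{M+2-j}\{\sigma^{-1}(x-x_i)-\tfrac12j\}\qquad(0\le j\le M). \tag{6}$$

The other cases follow by differentiation. Each kernel $B_l(x-i)$ is totally positive in real $x$ and integer $i$; see Karlin (1968, Chapter 10). Hence $(Uv)^{(j)}$ has no more sign changes on an interval than the coefficients in (6) that contribute there. These in turn have no more than $v^{(j)}$ has on the range involved, provided $v$ is a $j$-fold integral there. Since the series reproduces linear functions,

$$|(Uv)^{(j)}-v^{(j)}|\le C\sigma^2\sup|v^{(j+2)}|, \tag{7}$$

the supremum being taken within distance $C\sigma$.

The first lemma shows that a derivative with no zeros may be perturbed without creating sign changes at lower orders, and without magnifying the perturbation.

*Lemma 1.* Let $w\in C^k[0,1]$ and let $v$ be continuous. Suppose that $|w^{(k)}|>\|v\|$ throughout $[0,1]$, and that $|w^{(j)}|>\|v\|$ at both end points for $j<k$. Then there is a function $\tilde w$ with $\tilde w^{(k)}=w^{(k)}+v$ and

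$$\|\tilde w^{(j)}-w^{(j)}\|\le\|v\|,\qquad S(\tilde w^{(j)})\le S(w^{(j)})\qquad(0\le j\le k).$$

The proof combines Fourier's count of zeros with the argument of Atkinson and Sharma (1969) for Birkhoff interpolation.

*Proof.* Consider the set of $t\in[0,1]$ for which the conclusion holds with $tv$ in place of $v$. It contains 0. It is closed, because the solutions lie in a bounded finite-dimensional set and $S$ is lower semicontinuous. Suppose that its largest member is $t<1$, with solution $y$. It suffices to find $z$ with $z^{(k)}=v$ and $\|z^{(j)}\|\le\|v\|$ for all $j$, such that the derivatives of $y+sz$ have the same numbers of sign changes as those of $y$ for small $s>0$.

Since $y^{(k)}$ has no zeros, the lower derivatives have finitely many, all interior. A *run* at a point $x$ is a maximal set of consecutive orders $j$ with $y^{(j)}(x)=0$. The *block* of a run is the whole run if its length is even, and the run without its lowest order otherwise. We require that

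$$z^{(j)}(x)=0\quad\text{whenever } j\text{ belongs to a block at }x. \tag{8}$$

These conditions preserve the counts. If $j$ is in a block at $x$, then $(y+sz)^{(j)}$ has a zero of unchanged multiplicity at $x$ and no other zero nearby. If $j$ is the lowest order of an odd run, then $(y+sz)^{(j)}$ is strictly monotone near $x$ and still changes sign once.

We next count the conditions. Let $Z_j$ be the number of zeros of $y^{(j)}$, with multiplicity. Let $b_j$ be the total size of the blocks of the runs that start at order $j$. Between consecutive zeros of $y^{(j)}$ there is an odd run starting at $j+1$, so that

$$Z_{j+1}\ge Z_j-1+b_{j+1}.$$

Since $Z_k=0$, we obtain $Z_j+\sum_{i>j}b_i\le k-j$. Hence (8) contains at most $k-j$ conditions of order $j$ or more. Bring the total up to $k$ by adding conditions $z(x)=0$ at new points, each regarded as a block starting at order 0. The number $n_j$ of conditions in blocks starting at order $j$ or less is then at least $j+1$, for $j<k$.

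Let $z\in C^k$ satisfy all these conditions. We construct inductively a list of $n_j-j$ zeros of $z^{(j)}$, counted with multiplicity, which uses no order belonging to a block that starts above $j$ at the same point. For $j=0$, use the blocks starting at 0. To pass from $j$ to $j+1$, reduce every listed multiplicity by one and add the blocks starting at $j+1$.

One more zero is needed in each open gap between consecutive points of the old list. If $z^{(j+1)}$ vanishes in the gap anywhere other than at the blocks just added, list such a point once. Otherwise it must change sign at one of those blocks. That block has even length, so the next derivative of $z$ also vanishes there, and we increase the multiplicity by one. The extra order belongs to no block at that point, because runs are maximal. This completes the induction.

Thus every $z^{(j)}$ with $j<k$ has a zero, and so $\|z^{(j)}\|\le\|z^{(k)}\|$. In particular, the only polynomial of degree less than $k$ satisfying the $k$ conditions is zero. The conditions therefore have a solution with $z^{(k)}=v$, and it satisfies the required bounds. ∎

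The second lemma removes all small oscillations from several derivatives at once. Its exponent is crude, but does not depend on the number of oscillations.

*Lemma 2.* There are positive constants $\theta,r_0,C$, depending only on $M$, with the following property. Let $0\le k\le M$ and $0<r<r_0$. Let $w$ be $C^{k+1}$ in a neighbourhood of $[0,1]$, with $\|w^{(j)}\|\le1$ for $j\le k+1$. Suppose that $|w^{(j)}(1)|\ge r^\theta$ for all $j\le k$, and that either the same holds at 0 or $w$ vanishes near 0. Then there is $\tilde w\in C^k[0,1]$ with

$$\|\tilde w-w\|\le Cr^\theta,\qquad S(\tilde w^{(j)})\le S_r(w^{(j)})\qquad(0\le j\le k).$$

At both end points $|\tilde w^{(j)}-w^{(j)}|\le r$ for $j\le k$. If $w$ vanishes near 0, so does $\tilde w$.

*Proof.* Put $\mu=r^\theta$ and $\ell=\mu^{k+2}$, where $\theta$ will be small enough that $\ell>r$. Call a point *clear* if $|w^{(j)}|\ge2\ell$ there for all $j\le k$. If $|w^{(k)}(x)|\ge2\mu$, then $|w^{(k)}|\ge\mu$ within distance $\mu$ of $x$. By (5), the points in this range that are not clear have measure $o(\mu)$, so that some point in it is clear.

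Cut $[0,1]$ at a maximal $\mu$-separated set consisting of 0, 1 and clear points. At distance more than $2\mu$ from the cuts we must have $|w^{(k)}|<2\mu$. Hence $w^{(k)}$ varies by $O(\mu)$ on each piece.

Consider one piece. At each clear end set aside a *margin* of length $\ell$, on which $|w^{(j)}|\ge\ell$ for $j\le k$. At an end near which $w$ vanishes, take a margin of length at most $\ell$ on which $w=0$. Call the remainder the *core*. Let $\kappa_j$ be the value of $S_r(w^{(j)})$ on the piece, and define

$$K_0=2k+3,\qquad R_j=2^j(j+1)(K_j+1),\qquad K_{j+1}=(k+1)(R_j+1)+1.$$

Let $d$ be the largest $j\le k$ with $\kappa_j\le K_j$, or $-1$ if there is none. If $d<k$, then $w^{(d+1)}$ has more than $k$ zeros on the piece. By Rolle's theorem each $w^{(j)}$ with $d<j\le k$ then has a zero, and so is $O(\mu)$. If $d=-1$, replace $w$ by zero on the core. Otherwise $w^{(d)}$ varies by $O(\mu)$, and we make three changes on the core.

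First replace $w^{(d)}$ by $\mathrm{sgn}(w^{(d)})(|w^{(d)}|-r)_+$, keeping the lower derivatives fixed at the left end. No derivative of order at most $d$ moves by more than $r$. The $d$th derivative now has at most $\kappa_d$ sign changes, and the $j$th has $S_{2r}\le\kappa_j$ for $j<d$.

Secondly, divide the core into at most $2^d(K_d+1)$ intervals, on each of which no derivative of order $0,\dots,d$ changes sign. On each, replace the $d$th derivative by a step function with at most $d$ jumps, taking only its former least and greatest values there, and having the same moments of orders $0,\dots,d-1$. Such a function exists by Markov's moment theorem (Karlin and Studden, 1966, Chapter VIII). The lower derivatives are unchanged at the points of division. By downward induction they remain monotone between these points, so that their values of $S_{2r}$ are unchanged. The function itself moves by $O(\mu)$, and its $d$th derivative has at most $R_d$ steps.

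Thirdly, if $d\ge1$, rescale the core to $[0,1]$. A function $y$ whose $d$th derivative has this number of steps is specified by its initial derivatives, the ordered positions of the jumps, and the heights of the steps. Restrict the initial derivatives and the heights to $[-2,2]$. Require each height to be zero or of its present sign. If the left margin is one on which $w=0$, require the initial derivatives to be zero. On this compact semi-algebraic set of parameters define

$$\Psi(y)=\inf\{t\ge0:S_t(y^{(j)})\le\kappa_j\text{ for all }j<d\}.$$

The function $\Psi$ is continuous, is semi-algebraic by the Tarski–Seidenberg theorem, and vanishes at $y=0$. Łojasiewicz's inequality (Bochnak *et al.*, 1998, Corollary 2.6.7) states that, for such a function, the distance to its zero set is at most $C\Psi^{\theta_0}$ for some $0<\theta_0\le1$. Each $\kappa_j$ may be replaced by $\min(\kappa_j,R_d+k)$. Only finitely many cases therefore arise, and $C,\theta_0$ depend only on $M$.

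Our function has $\Psi\le2r$, since rescaling only reduces its derivatives. Move it to a nearest zero of $\Psi$. On the original scale, this changes the derivatives of order less than $d$ by $O(r^{\theta_0}\mu^{-k})$.

Now join the result to $w$ across each margin. To do so, add to $w$ the Taylor polynomial of degree $d-1$ of the difference, multiplied by a smooth function equal to 1 near the core and to 0 near the cut. Nothing is added if $d\le0$. The added term has derivatives $O(r^{\theta_0}\mu^{-k}\ell^{-k})$ up to order $k$, and these are less than $\ell$ if $\theta$ is small enough. Thus no sign is altered on the margins. For $j\le d$, the $j$th derivative of the new function $y$ has at most $\kappa_j$ sign changes on the piece. When $j=d$, this is because the first change preserved the signs at the ends of the core, and the other two could only delete members of the sequence of signs.

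Do this on every piece, extend $y$ by $w$ outside $[0,1]$, and put $\tilde w=Uy$ with $\sigma$ very small. Consider the coefficients in (6) within one piece. For $j\le d$ they have at most $\kappa_j$ sign changes. For $j>d$ they vanish on the core and have constant sign on each margin, apart from at most $k+1$ coefficients at each jump or end of the core. They therefore have at most $K_{d+1}\le K_j<\kappa_j$ sign changes. Near each interior cut they have a constant strict sign.

Summing over the pieces gives $S(\tilde w^{(j)})\le S_r(w^{(j)})$. The remaining assertions hold for small $\sigma$, because $\|y-w\|=O(\mu)$ and $y=w$ near 0 and 1. ∎

## 4. THE ACCURACY OF THE ESTIMATE

We now prove the upper bound in (2). Let $f\in\mathcal F(\beta,L)$, let $n$ be large, and suppose that $\Omega$ occurs. Choose $g_j\in\mathcal G$ with $N_j(g_j)=e_j$, and put $g_0=f$. Then

$$\Big|\int_I(g_j-f)\Big|\le C_0\nu|I|^{1/2}\qquad\text{whenever }|I|\ge\nu^2, \tag{9}$$

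and the same bound holds for $F_n(I)-F(I)$. Put

$$\eta=\nu^{4/(2M-1)},\qquad\lambda=\nu^{2/\beta},\qquad\gamma=\lambda^{2M+2},\qquad\tau=\eta/\gamma.$$

We shall construct a non-negative $q\in C^M(\mathbb R)$, vanishing outside $[-1,3]$, such that

$$\|q-f\|_\infty\le C\eta,\qquad S(q^{(j)})\le e_j\quad(1\le j\le M). \tag{10}$$

This will suffice. The density $q/\int q$ is a limit of members of $\mathcal D$ with $N_j\le e_j$, and the histogram is within $O(\nu^{2/3})=O(\eta)$ of $f$. Hence $\|\hat f-f\|_1+\|\hat f-f\|_\infty=O(\eta)$ on $\Omega$, whose complement has probability at most $\alpha/n$.

Call a quantity *negligible* if it is $O(\nu^b\lambda^{-b'})$, where the exponents $b>0$ and $b'$ depend only on $M$. Only finitely many pairs of exponents will occur. We choose $\beta_0\ge M+2$ so large that all these quantities are $o(\gamma)$.

*Step 1: dividing the line.* Let $s(x)$ be the largest $s\le\lambda$ for which

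$$s^M\max_{|y-x|\le s}|f^{(M)}(y)|\le\tau.$$

Since $\tau\lambda^{-M}$ is negligible, $s(x)\ge c\tau^{1/M}$. Starting from $t_0=-1$, put $s_i=s(t_i)$ and $t_{i+1}=t_i+s_i$, stopping on passing 2. Call the cell $[t_i,t_{i+1}]$ *active* if $s_i<\lambda$, in which case equality holds in the definition of $s_i$. The first and last cells are inactive. Some cell is active, because $\sup|f^{(M)}|\ge1$.

Within $2s_i$ of $t_i$, replace $f$ by its Taylor polynomial of degree $\beta-1$. The error in the $j$th derivative is $O(\lambda^{\beta-j})=o(\tau s_i^{-j})$, for $j\le M+1$. Equivalence of norms on polynomials gives $|f^{(j)}|\le C\tau s_i^{-j}$ in this range, for $j=M$ and $M+1$. It follows that $s_{i+1}\ge cs_i$, while $s_{i+1}\le2s_i$ by the maximality of $s_i$.

On an active cell, the $j$th derivative of the polynomial has maximum modulus at least $c\tau s_i^{-j}$, for each $j\le M$. By keeping away from the real parts of the zeros of these derivatives, we find a subinterval $J_i$ of length $cs_i$ on which

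$$|f^{(j)}|\ge c\tau s_i^{-j}\qquad(0\le j\le M).$$

Cut the union of the cells into *segments* at the midpoints of the $J_i$. Each segment either meets just two adjacent active cells or contains an inactive cell. In both cases every cell meeting it has length between $c\lambda$ and $C$ times the length of the segment.

Fix a segment. Map it linearly onto $[-\lambda^2,1+\lambda^2]$, the new unit of length being $T$, and divide $f$ and the $g_j$ by $\tau$. We keep the same symbols for the rescaled functions. Call $[0,1]$ the core and the two remaining intervals the margins. Let $A_j$ be the supremum of $|f^{(j)}|$ on the segment, and let $k_j$ be the number of sign changes of $g_j^{(j)}$ there. Thus $k_0=0$. We have $c\tau^{1/M}\le T\le4$ and

$$A_j\le LT^j/\tau,\qquad A_M,\ A_{M+1}\le\lambda^{-M-2},\qquad |f^{(j)}|\ge\lambda\ \text{ on the margins }(j\le M). \tag{11}$$

The only exceptions are the outer margins of the first and last segments, near which $f=0$.

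Put $\varepsilon=C_0\nu/(\tau T^{1/2})$. Since $M\ge4$, we have $\varepsilon\le C\nu\eta^{-1-1/(2M)}\le\nu^{1/3}$. By (9),

$$|D_jg_j-D_jf|\le2^j\varepsilon\sigma^{-j-1/2}\qquad\text{if }T\sigma\ge\nu^2. \tag{12}$$

Call an order $d\in\{0,\dots,M-1\}$ *dominant* if $A_d\ge4A_{d+1}$. In that case $|f^{(d)}|\ge\frac12A_d\ge\frac12\lambda$ throughout the segment. In particular, the first and last segments have no dominant order.

*Step 2: the dominant orders.* We show, by induction over the dominant orders $d$, that there is a function $q$ on the core with

$$q^{(d)}=f^{(d)},\qquad\|q^{(j)}-f^{(j)}\|\le C\gamma,\qquad S(q^{(j)})\le k_j\qquad(0\le j\le d). \tag{13}$$

If $d\le1$, take $q=f$. Otherwise define $\sigma$ by $A_d\sigma^{d+1/2}=C_1\varepsilon$, where $C_1$ is a large constant. Then $\sigma$ is negligible, and (11) gives $(T\sigma)^{d+1/2}\ge c\nu$, so that (12) applies. With $\rho=4/(2d+1)<1$, (11) also gives

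$$A_d\sigma^2=A_d^{1-\rho}(C_1\varepsilon)^\rho\le CT^{d-2}\nu^\rho/\tau\le C\gamma, \tag{14}$$

because $d\le M-1$. This is the inequality that determines the rate.

For $j<d$, the $(d-j)$th derivative of $D_jf$ has modulus at least $\frac12A_d$. By (5), if $c_2$ is small enough, the sets

$$\{x:|D_jf(x)|\le c_2A_d\sigma^{d-j}\}\qquad(j<d)$$

have total measure less than $\sigma$. We can therefore place the lattice so that all the relevant coefficients in (6), for every $j<d$, exceed these bounds in modulus. If $C_1>2^M/c_2$, then (12) shows that they have the same signs as the corresponding coefficients of $g_j$. The coefficients of order $d$ all have one sign. Hence $u=Uf$ satisfies $S(u^{(j)})\le k_j$ on the core for all $j\le d$.

Let $d'$ be the preceding dominant order, or $-1$ if there is none. For $d'<i\le d$ we have $A_i\le4^MA_d$. For $d<i\le M+1$, interpolation gives $A_i\le C(A_d+A_{M+1})$. Since $\sigma^2A_{M+1}$ is negligible, (7) and (14) give

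$$\|u^{(j)}-f^{(j)}\|\le C\gamma\qquad(\max(d',0)\le j\le d).$$

If $d'=-1$, start from $u$. Otherwise apply Lemma 1 to the function already obtained for $d'$, with $k=d'$ and $v=u^{(d')}-f^{(d')}$. This retains the bounds on its counts up to order $d'$, and makes its higher derivatives those of $u$. In either case, now apply Lemma 1 with $k=d$ and $v=f^{(d)}-u^{(d)}$. The hypotheses hold each time by (11), since $\gamma=o(\lambda)$. The result satisfies (13).

*Step 3: the remaining orders.* Let $d$ now be the largest dominant order, or $-1$ if there is none. Then $A_j\le H=4^M\lambda^{-M-2}$ for $d<j\le M+1$. Take $\sigma=\nu^{1/(6M+6)}$, for which (12) again applies. If $x$ is in the core, $|x'-x|\le\sigma$ and $d<j\le M$, then

$$|D_jg_j(x')-f^{(j)}(x)|\le2^j\varepsilon\sigma^{-j-1/2}+C\sigma H\le rH,$$

where $r$ is a constant multiple of $\sigma$. Any alternating sequence of values of $f^{(j)}$ exceeding $rH$ in modulus thus gives an alternating sequence of coefficients of $g_j$. Hence $S_r(f^{(j)}/H)\le k_j$ on the core.

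Apply Lemma 2 to $w=f^{(d+1)}/H$ with $k=M-d-1$, reversing direction in the last segment. The end conditions follow from (11), because $Hr^\theta$ is negligible. If $d=-1$, put $q=H\tilde w$. Otherwise apply Lemma 1 to the function in (13), with $k=d$ and

$$v(x)=H\int_0^x(\tilde w-w),$$

which is negligible, and call the result $q$.

In both cases $q\in C^M[0,1]$, $\|q-f\|\le C\gamma$, and $S(q^{(j)})\le k_j$ for all $0\le j\le M$. At the ends of the core, all these derivatives are within $C\gamma$ of those of $f$.

*Step 4: joining the segments.* In the first and last segments, $q$ vanishes near the outer end of the core, and we continue it by zero. On every other margin, add to $f$ the Taylor polynomial of degree $M$ of $q-f$, multiplied by a smooth function equal to 1 near the core and to 0 near the end of the segment. The added term is $O(\gamma)$, and its first $M$ derivatives are $O(\gamma\lambda^{-2M})=o(\lambda)$. By (11), none of $q,q',\dots,q^{(M)}$ vanishes on these margins.

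Returning to the original units, we obtain $q\in C^M(\mathbb R)$ with $\|q-f\|_\infty\le C\gamma\tau=C\eta$. The number of sign changes of $q^{(j)}$ is at most the sum of the $k_j$ over the segments. For $j\ge1$ this sum is at most $N_j(g_j)=e_j$. For $j=0$ it is zero, so that $q\ge0$. This proves (10) and completes the proof of the theorem. ∎

## 5. AN ILLUSTRATION

The densities (3) show how the rate is related to the critical window width. Near the origin, $f^{(m-2)}$ is proportional to $x^2-\delta$. Normal smoothing with window width $h$ turns this into $x^2-\delta+h^2$, so that the two zeros disappear at $h=\delta^{1/2}$. They cannot be reliably detected when this width is a small multiple of $n^{-1/(2m+1)}$. The rate in (2) is the bias of the normal kernel at a window width of that order.

For $m=3$, the density is locally a cubic with a small mode, whose height above the neighbouring antimode is of order $n^{-3/7}$. The mode can be removed by a local alteration of that size, but this creates maxima in the third derivative. A faithful estimate must, with probability bounded away from zero, make an error of order $n^{-2/7}$, even in $L_1$. The theorem shows that, apart from the logarithm, no density in the class presents a greater difficulty.

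Three limitations should be noted. The cases $m\le2$ and $\beta<\beta_0$ are not settled here, and the proof gives no useful value of $\beta_0$. We have not determined whether the logarithm in (2) is needed. Finally, although the estimate requires only the choice of $m$ and $\alpha$, we have not given an efficient way of computing it.
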